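# Robust Tensor Principal Component Analysis: The Sharp Deterministic Condition for Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor principal component analysis (RTPCA) splits an observed tensor into a low-rank part and a sparse part by minimizing a weighted sum of the tensor nuclear norm and the $\ell_1$ norm. Shen, Zhang and Kong proved that this program is exact when the rank-sparsity incoherence $\xi\mu$ is below $1/6$. We show that the optimal constant for their theorem is $1/4$, and we find the optimal range of the weight. For a fixed tube length $N_3$, the optimal constant equals $1/4$ if and only if $4$ divides $N_3$. The recovery guarantee follows from a more general theorem, which allows missing entries and treats coherent and diffuse Fourier slices differently. That theorem contains the deterministic exact recovery conditions of Hsu, Kakade and Zhang and of Chen, Jalali, Sanghavi and Caramanis. It also applies to tensors that violate all of these earlier conditions by a power of the dimension.

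## 1. Introduction

Videos, color images and sensor records are multi-way arrays, and they often consist of a low-rank signal with a few gross errors. RTPCA extends robust matrix decomposition [2, 3] to such data through the t-product and the tensor singular value decomposition (t-SVD) [4, 5]. Given $\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{N_1\times N_2\times N_3}$, one solves

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\gamma\|\mathcal E\|_1\quad\text{subject to}\quad \mathcal X=\mathcal L+\mathcal E. \tag{1}$$

Lu et al. [5] analyzed (1) for randomly located errors. Shen, Zhang and Kong [1] gave a guarantee without randomness, following the matrix analysis of Chandrasekaran et al. [2]. It involves a number $\xi=\xi(\mathcal L_0)$, which measures how spiky the tangent space at $\mathcal L_0$ is, and a number $\mu=\mu(\mathcal E_0)$, which measures how concentrated the errors are. Their main theorem [1, Theorem 3] states that $(\mathcal L_0,\mathcal E_0)$ is the only solution of (1) if

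$$\xi\mu<\frac16\qquad\text{and}\qquad \frac{\xi}{1-4\xi\mu}<\gamma<\frac{1-3\xi\mu}{\mu}. \tag{2}$$

This paper makes three contributions.

- **The sharp form of (2).** Recovery holds for $\xi\mu<1/4$ and $\xi/(1-2\xi\mu)<\gamma<(1-2\xi\mu)/\mu$ (Corollary 1). Neither the constant nor either endpoint can be improved (Theorem 2).
- **A weaker hypothesis.** The product $\xi\mu$ can be replaced by a quantity $\kappa\le\xi\mu$ that may be polynomially smaller, and entries may be missing (Theorem 1). In particular, the condition $\mathrm{inc}\cdot\deg_{\max}<1/12$ of [1, Corollary 2] improves to $\mathrm{inc}^2\cdot\deg_{\max}<1/(3\sqrt3)$.
- **The role of the tube length.** The constant $1/4$ is optimal exactly when $4$ divides $N_3$, and the optimal constant is below $0.3$ for all large $N_3$ (Theorem 3). The tensor threshold therefore differs from the matrix threshold.

### 1.1 Related Work

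Hsu, Kakade and Zhang [6] and Chen et al. [7] improved the deterministic matrix theory of [2] by obtaining a quadratic dependence on the incoherence. The second paper also allows erasures. These results transfer to tensors through block circulant matrices, so the exponent $2$ above is due to them. Section 3.2 compares their conditions with ours.

Within the t-SVD framework, Shu et al. [8] study deterministic completion without errors. Qiu et al. [9] and Feng et al. [10] analyze nonconvex algorithms for RTPCA.

When $N_1=N_2=1$, problem (1) separates spikes from sinusoids. That case goes back to Donoho and Stark [11] and Elad and Bruckstein [12]. The uniqueness threshold $N_3/4$ for the product of the two sparsities, and the factor two between known and unknown error locations, appear in Studer et al. [13]. Our Lemma 3 adapts the $\ell_1$ concentration argument of this literature, and our extremal examples use its Dirac comb.

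Lemma 5 uses the classical fact that linear fractional transformations preserve contractions [14]. We choose the transformation so that it gives a subgradient with good entrywise bounds.

### 1.2 Organization of the Paper

Section 2 fixes notation. Section 3 states the results and Section 4 proves them. Section 5 lists what is left undetermined.

## 2. Notations and Preliminaries

Tensors are real and are written in calligraphic letters. The third index ranges over $\mathbb Z_{N_3}$, and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. For complex matrices, $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$.

The Fourier slices of $\mathcal A$ are
$$\bar A_k=\sum_{\ell}\mathcal A(:,:,\ell)\,e^{-2\pi\mathrm i k\ell/N_3},\qquad k\in\mathbb Z_{N_3}.$$
A family of slices comes from a real tensor exactly when the slices at $k$ and $-k$ are complex conjugates. Parseval's identity reads $\langle\mathcal A,\mathcal B\rangle=\frac1{N_3}\sum_k\langle\bar A_k,\bar B_k\rangle$.

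**Definition 1 (Tensor spectral and nuclear norms [5]).** $\|\mathcal A\|=\max_k\|\bar A_k\|$ and $\|\mathcal A\|_*=\frac1{N_3}\sum_k\|\bar A_k\|_*$.

Let $\bar L_k=U_kS_kV_k^*$ be a compact SVD of the $k$-th Fourier slice of $\mathcal L_0$. Put
$$a_k(i)=\|U_k^*e_i\|,\qquad b_k(j)=\|V_k^*e_j\|.$$
Let $T_k$ be the space of complex matrices of the form $U_kB_1^*+B_2V_k^*$. The projection onto its orthogonal complement is $P_{T_k^\perp}(M)=(I-U_kU_k^*)M(I-V_kV_k^*)$. Let $T$ be the space of real tensors whose $k$-th Fourier slice lies in $T_k$ for every $k$.

**Definition 2 (Rank-sparsity incoherence [1, 2]).**
$$\xi(\mathcal L_0)=\max_{\mathcal N\in T,\ \|\mathcal N\|\le1}\|\mathcal N\|_\infty,\qquad \mu(\mathcal E_0)=\max_{\operatorname{supp}\mathcal N\subseteq\operatorname{supp}\mathcal E_0,\ \|\mathcal N\|_\infty\le1}\|\mathcal N\|.$$
We also write
$$\mathrm{inc}(\mathcal L_0)^2=\max\Big\{\max_i\tfrac1{N_3}\sum_ka_k(i)^2,\ \max_j\tfrac1{N_3}\sum_kb_k(j)^2\Big\},$$
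and $\deg_{\max}(\mathcal E_0)$ for the largest number of nonzero entries in a horizontal or lateral slice.

**Remark 1.** If all $\bar L_k$ have the same rank, these are exactly the quantities of [1]. Otherwise the skinny t-SVD used in [1] pads $U_k$ and $V_k$ with extra columns, which can only increase $\xi$ and $\mathrm{inc}$. Our guarantees therefore hold under either convention.

We call $Q$ a *subgradient at $\bar L_k$* if $Q=U_kV_k^*+G$ with $U_k^*G=0$, $GV_k=0$ and $\|G\|\le1$ (cf. [15]). Such a matrix satisfies $\|Q\|\le1$ and $\langle Q,\bar L_k\rangle=\|\bar L_k\|_*$. Hence

$$\|\bar L_k+B\|_*\ge\|\bar L_k\|_*+\langle Q,B\rangle\qquad\text{for all }B. \tag{3}$$

## 3. Main Results

We allow a known set $\Gamma$ of missing entries, disjoint from $\Omega=\operatorname{supp}\mathcal E_0$, and minimize

$$F(\mathcal L)=\|\mathcal L\|_*+\gamma\|P_{\Gamma^c}(\mathcal X-\mathcal L)\|_1.$$

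Here $P_{\Gamma^c}$ sets the entries in $\Gamma$ to zero. For $\Gamma=\emptyset$ this is problem (1).

### 3.1 Deterministic Exact Recovery

A missing entry counts as half an error. Let $\mathcal W$ equal $1$ on $\Omega$, $1/2$ on $\Gamma$, and $0$ elsewhere. We assume $\mathcal W\ne0$. Define
$$D(i,j)=\sum_\ell\mathcal W(i,j,\ell),\qquad \mu=\|D\|,\qquad d_1=\max_i\sum_jD(i,j),\qquad d_2=\max_j\sum_iD(i,j).$$
On the low-rank side, put $\xi_k(i,j)=\max\{|B(i,j)|:B\in T_k,\ \|B\|\le1\}$. The first lemma makes Definition 2 explicit.

**Lemma 1.**

(a) With $a=a_k(i)$ and $b=b_k(j)$,
$$\xi_k(i,j)=\begin{cases}a\sqrt{1-b^2}+b\sqrt{1-a^2},&a^2+b^2\le1,\\ 1,&a^2+b^2>1.\end{cases}$$

(b) $\xi(\mathcal L_0)=\max_{i,j}\frac1{N_3}\sum_k\xi_k(i,j)$.

(c) If $|\mathcal N|\le\mathcal W$ entrywise, then $|\bar N_k|\le D$ entrywise and $\|\mathcal N\|\le\mu$. Moreover $\mu^2\le d_1d_2$, and $\mu=\mu(\mathcal E_0)$ when $\Gamma=\emptyset$.

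We now split the frequencies into two groups and measure each in its own way. For $K\subseteq\mathbb Z_{N_3}$, let
$$\xi_K=\max_{i,j}\frac1{N_3}\sum_{k\in K}\xi_k(i,j),$$
$$\nu_1(K)=\max_i\frac1{N_3}\sum_{k\notin K}a_k(i)^2,\qquad \nu_2(K)=\max_j\frac1{N_3}\sum_{k\notin K}b_k(j)^2.$$
Define

$$\kappa=\min_{K\subseteq\mathbb Z_{N_3}}\Big\{\mu\,\xi_K+\Psi\big(d_2\nu_1(K),\,d_1\nu_2(K)\big)\Big\}, \tag{4}$$

where
$$\Psi(s,t)=\inf_{0<\rho\le1/2}\Psi_\rho(s,t),\qquad \Psi_\rho(s,t)=\frac12\sqrt{\frac{1+\rho}{\rho}(s+\rho t)(t+\rho s)}.$$

**Lemma 2.** For $s,t\ge0$,
$$\sqrt{st}\le\Psi(s,t)\le\min\Big\{\tfrac{3\sqrt3}{8}(s+t),\ \tfrac12\big(s+t+\sqrt{st}\big)\Big\}.$$

Our main result is the following.

**Theorem 1.** Suppose that
$$\kappa<\frac14\qquad\text{and}\qquad\frac{\kappa}{1-2\kappa}<\gamma\mu<1-2\kappa.$$
Then $\mathcal L_0$ is the unique minimizer of $F$. More precisely, for every $\mathcal H$,

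$$F(\mathcal L_0+\mathcal H)-F(\mathcal L_0)\ge\frac{\min\{\gamma\mu(1-2\kappa)-\kappa,\ 1-2\kappa-\gamma\mu\}}{\mu}\,\|\mathcal H\|_1. \tag{5}$$

The weight $\gamma=1/(2\mu)$ is admissible whenever $\kappa<1/4$. The theorem remains true if $\mu,d_1,d_2$ are replaced throughout by upper bounds satisfying $\mu^2\le d_1d_2$.

Taking $K=\mathbb Z_{N_3}$ in (4) gives $\kappa\le\xi\mu$. The admissible interval grows as $\kappa$ decreases, so we obtain the following improvement of (2).

**Corollary 1.** If $\xi(\mathcal L_0)\mu<1/4$, then $\mathcal L_0$ is the unique minimizer of $F$ for all
$$\gamma\in\left(\frac{\xi(\mathcal L_0)}{1-2\xi(\mathcal L_0)\mu},\ \frac{1-2\xi(\mathcal L_0)\mu}{\mu}\right).$$
In particular, if $\Gamma=\emptyset$ and $\xi(\mathcal L_0)\mu(\mathcal E_0)<1/4$, then $(\mathcal L_0,\mathcal E_0)$ is the unique solution of (1) for these weights.

**Remark 2.** With $\mathcal E_0=0$, Corollary 1 shows that $\mathcal L_0$ is the unique completion of least nuclear norm when $\xi(\mathcal L_0)\mu(\mathbf 1_\Gamma)<1/2$. This extension to completion was suggested in the conclusion of [1].

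**Remark 3.** Recovery is stable. Adding an arbitrary tensor $\mathcal Z$ to $\mathcal X$ changes $F$ by at most $\gamma\|\mathcal Z\|_1$ at every point. For $\gamma=1/(2\mu)$, inequality (5) shows that every minimizer $\hat{\mathcal L}$ of the perturbed problem satisfies $\|\hat{\mathcal L}-\mathcal L_0\|_1\le2\|\mathcal Z\|_1/(1-4\kappa)$.

### 3.2 Classes of Recoverable Low-Rank and Sparse Tensors

Take $\Gamma=K=\emptyset$ and use $\deg_{\max}(\mathcal E_0)$ as the upper bound for $\mu$, $d_1$ and $d_2$. Lemma 2 gives $\kappa\le\frac{3\sqrt3}{4}\mathrm{inc}^2\deg_{\max}$, which yields the next corollary.

**Corollary 2.** If
$$\mathrm{inc}(\mathcal L_0)^2\deg_{\max}(\mathcal E_0)<\frac1{3\sqrt3},$$
then $(\mathcal L_0,\mathcal E_0)$ is the unique solution of (1) with $\gamma=1/(2\deg_{\max}(\mathcal E_0))$.

To compare with [6, 7], apply those results to the block circulant matrices of $\mathcal L_0$ and $\mathcal E_0$. The largest row and column leverage scores of the first matrix are $\nu_1(\emptyset)$ and $\nu_2(\emptyset)$. Write $s=d_2\nu_1(\emptyset)$ and $t=d_1\nu_2(\emptyset)$.

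The recovery conditions of [6, Section 2.3] require $\alpha\beta<1/2$ in the notation of that paper, and their definitions give $\alpha\beta\ge s+t+\sqrt{st}$. The condition of [7, Theorem 3] requires $\sqrt s+\sqrt t\le1/2$. By Lemma 2, each of them implies $\kappa<1/4$.

When $s=t$, these two results need at least $s<1/6$ and $s\le1/16$ respectively, whereas $s<1/(3\sqrt3)\approx0.192$ suffices here. Theorem 1 is thus stronger than both, even for matrices. For tensors the gain is unbounded.

**Example 1.** Let $N_1=N_2=n=(10q)^4$ for a positive integer $q$, let $N_3=n^{3/4}$, and let $\Gamma=\emptyset$. Define $\mathcal L_0$, of tubal rank one, by $\bar L_0=e_1e_1^\top$ and $\bar L_k=\mathbf 1\mathbf 1^\top/n$ for $k\ne0$. Choose $\Omega$ so that $D$ consists of three all-ones blocks on disjoint rows and columns, of sizes
$$\tfrac{n^{3/4}}{10}\times\tfrac{n^{3/4}}{10},\qquad 1\times\tfrac n{10},\qquad \tfrac n{10}\times1.$$
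Then $\mu=n^{3/4}/10$ and $d_1=d_2=n/10$. Also $\xi\ge n^{-1/2}$ and $\nu_1(\emptyset)=\nu_2(\emptyset)\ge1/N_3$. Hence $\xi\mu$, $s$ and $t$ are all at least $n^{1/4}/10$, and no change of constants in (2) or in the conditions of [6, 7] covers this family.

With $K=\{0\}$, however, $\xi_K=1/N_3$ and $\nu_1(K),\nu_2(K)\le1/n$. Therefore
$$\kappa\le\frac1{10}+\frac{3\sqrt3}{40}<0.23,$$
and (1) is exact with $\gamma=1/(2\mu)$ for all error values on $\Omega$.

### 3.3 Optimality

**Theorem 2.**

(a) Let $N_3$ be even and let $m$ be an integer with $0\le m\le N_3/4$. There are a set $\Gamma$ of size $N_3/2-2m$ and two pairs $(\mathcal L_0,\mathcal E_0)$, $(\mathcal L_1,\mathcal E_1)$ with $\mathcal L_0\ne\mathcal L_1$ that give the same observations outside $\Gamma$. Each pair has $m$ errors, and each satisfies $\xi=\mathrm{inc}^2=1/N_3$ and $\mu=d_1=d_2=N_3/4$.

(b) Let $0<x<1/4$, and let $\tau>0$ lie outside $[x/(1-2x),\,1-2x]$. There is a pair with $\xi(\mathcal L_0)\mu(\mathcal E_0)\le x$ that does not solve (1) for $\gamma=\tau/\mu(\mathcal E_0)$.

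By part (a), no method recovers every pair with $\xi\mu\le1/4$, even if it is given $\xi$ and $\mu$. This holds for errors, for erasures, and for mixtures of the two. By part (b), neither endpoint in Corollary 1 can be moved outward.

Now fix the tube length. Let $c(N_3)$ be the infimum of $\xi(\mathcal L_0)\mu(\mathcal E_0)$ over all $N_1,N_2$ and all pairs with $\mathcal E_0\ne0$ that are not the unique solution of (1) for any $\gamma>0$. This is the best constant that can replace $1/6$ in (2), with a free choice of weight.

**Theorem 3.** For every $N_3$ we have $c(N_3)\ge1/4$, with equality if and only if $4$ divides $N_3$. Moreover, $c(N_3)\le\lceil N_3/4\rceil/N_3$ for even $N_3$, and $c(N_3)<0.3$ for all sufficiently large $N_3$.

The examples behind Theorem 2(b) and Theorem 3 have rank one in every Fourier slice, so those statements hold under both conventions of Remark 1. Theorem 2(a) uses tensors with some zero slices and refers to Definition 2.

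## 4. Proofs for Main Results

### 4.1 Proofs of Lemmas 1 and 2

The following notation is used here and in Lemma 4. Fix $k,i,j$ and put
$$a=a_k(i),\quad b=b_k(j),\quad a'=\sqrt{1-a^2},\quad b'=\sqrt{1-b^2},\quad\theta=ab'+a'b.$$
Write $e_i=ax_1+a'x_2$ with $x_1\in\operatorname{range}U_k$ and $x_2\perp\operatorname{range}U_k$. Write $e_j=by_1+b'y_2$ in the same way using $V_k$. Each of these four vectors is a unit vector, or is zero if its coefficient is zero.

For a real $2\times2$ matrix $C$, let $[C]=\sum_{p,q}C_{pq}x_py_q^*$. The map $C\mapsto[C]$ increases neither the spectral norm nor the nuclear norm. We have
$$[C](i,j)=(a,a')\,C\,(b,b')^\top,\qquad e_ie_j^\top=\big[(a,a')^\top(b,b')\big].$$
Also $[C]\in T_k$ when $C_{22}=0$, and $x_2y_2^*\in T_k^\perp$. Finally, $\|C\|_*^2=\|C\|_F^2+2|\det C|$.

*Proof of Lemma 1.* (a) Suppose $a^2+b^2\le1$, which is equivalent to $ab\le a'b'$. The choice $C=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ shows that $\xi_k(i,j)\ge\theta$. Conversely, every $B\in T_k$ satisfies $B(i,j)=\operatorname{tr}([C']^*B)$, where
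$$C'=\begin{pmatrix}ab&ab'\\a'b&ab\end{pmatrix},\qquad \|C'\|_*^2=2a^2b^2+a^2b'^2+a'^2b^2+2ab(a'b'-ab)=\theta^2.$$
Hence $\xi_k(i,j)\le\theta$.

If $ab>a'b'$, take
$$C=(a,a')^\top(b,b')-\frac{a'b'}{ab}(a',-a)^\top(b',-b).$$
Then $C_{22}=0$, $\|C\|=1$ and $[C](i,j)=1$. No entry of a contraction exceeds $1$ in modulus, so $\xi_k(i,j)=1$.

(b) The inverse Fourier formula gives $|\mathcal N(i,j,\ell)|\le\frac1{N_3}\sum_k|\bar N_k(i,j)|$, which proves the inequality "$\le$".

For the converse, fix $i,j$ and choose contractions $B_k\in T_k$ with $B_k(i,j)=\xi_k(i,j)$. The space $T_{-k}$ is the complex conjugate of $T_k$. So replacing each $B_k$ by its average with the conjugate of $B_{-k}$ preserves these properties. The new matrices are the slices of a real tensor $\mathcal N\in T$ with $\|\mathcal N\|\le1$ and $\mathcal N(i,j,0)=\frac1{N_3}\sum_k\xi_k(i,j)$.

(c) The triangle inequality gives $|\bar N_k|\le D$, and hence $\|\bar N_k\|\le\|D\|$. Equality holds for $\mathcal N=\mathcal W$ and $k=0$, which proves $\mu=\mu(\mathcal E_0)$ when $\Gamma=\emptyset$. The bound $\|D\|^2\le d_1d_2$ is Schur's test. ∎

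*Proof of Lemma 2.* We use the identity
$$(s+\rho t)(t+\rho s)=\rho(s+t)^2+(1-\rho)^2st.$$
The right side is at least $4\rho st$, which gives the lower bound. At $\rho=1/2$ it is at most $\frac9{16}(s+t)^2$, which gives the first upper bound.

If $st>0$, take $\rho=\sqrt{st}/(s+t)\le1/2$. The right side is then at most $\rho(1+\rho)(s+t)^2$, so $2\Psi\le(1+\rho)(s+t)=s+t+\sqrt{st}$. If $st=0$, let $\rho\to0$. ∎

### 4.2 Proof of Theorem 1

The proof has two steps. Lemma 3 reduces recovery to approximating each tensor $\mathcal M$ with $|\mathcal M|\le\mathcal W/\mu$ by a subgradient. Lemmas 4 and 5 then provide two approximations, and we choose between them frequency by frequency.

**Lemma 3.** Let $0\le\lambda<1/4$, and assume the following two conditions.

(i) $\frac{\mu}{N_3}\sum_k|(U_kV_k^*)(i,j)|\le\lambda$ for all $i,j$.

(ii) For every $\mathcal M$ with $|\mathcal M|\le\mathcal W/\mu$, there are subgradients $Q_k$ at $\bar L_k$ such that $\frac{\mu}{N_3}\sum_k|(Q_k-\bar M_k)(i,j)|\le2\lambda$ for all $i,j$.

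Then (5) holds for every $\gamma>0$ with $\lambda$ in place of $\kappa$. For $\gamma=1/(2\mu)$, condition (ii) alone suffices.

*Proof.* Let $\mathcal H\ne0$, and put
$$\sigma=\frac{\langle\mathcal W,|\mathcal H|\rangle}{\|\mathcal H\|_1}\in[0,1],\qquad g=\|\mathcal L_0+\mathcal H\|_*-\|\mathcal L_0\|_*.$$
Since $|\bar H_k(i,j)|\le\sum_\ell|\mathcal H(i,j,\ell)|$, any complex matrices $B_k$ satisfy

$$\Big|\frac1{N_3}\sum_k\langle B_k,\bar H_k\rangle\Big|\le\|\mathcal H\|_1\max_{i,j}\frac1{N_3}\sum_k|B_k(i,j)|. \tag{6}$$

No conjugate symmetry of the $B_k$ is needed here.

Using (3) with $Q=U_kV_k^*$, then (6) and (i), we get $\mu g\ge-\lambda\|\mathcal H\|_1$. Next let $\mathcal M$ be the entrywise product of $\mathcal W/\mu$ and $\operatorname{sign}\mathcal H$. By (3), Parseval's identity, (6) and (ii),
$$\mu g\ge\mu\langle\mathcal M,\mathcal H\rangle+\frac\mu{N_3}\sum_k\langle Q_k-\bar M_k,\bar H_k\rangle\ge(\sigma-2\lambda)\|\mathcal H\|_1.$$
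For the $\ell_1$ term, the triangle inequality gives
$$\|P_{\Gamma^c}(\mathcal E_0-\mathcal H)\|_1-\|\mathcal E_0\|_1\ge\sum_{(\Omega\cup\Gamma)^c}|\mathcal H|-\sum_\Omega|\mathcal H|=(1-2\sigma)\|\mathcal H\|_1.$$
With $\tau=\gamma\mu$, these three bounds combine to
$$\mu\,\frac{F(\mathcal L_0+\mathcal H)-F(\mathcal L_0)}{\|\mathcal H\|_1}\ge\max\{-\lambda,\ \sigma-2\lambda\}+\tau(1-2\sigma).$$
As a function of $\sigma$, the right side decreases on $[0,\lambda]$ and is affine on $[\lambda,1]$. Its minimum is therefore attained at $\sigma=\lambda$ or $\sigma=1$, where it equals $\tau(1-2\lambda)-\lambda$ and $1-2\lambda-\tau$ respectively.

For $\tau=1/2$, the second term of the maximum alone gives $1/2-2\lambda$ for all $\sigma$, so (i) is not used. ∎

The first approximation keeps the component of $M$ in $T_k^\perp$ unchanged.

**Lemma 4.** Let $\|M\|\le1$. Then $Q=U_kV_k^*+P_{T_k^\perp}(M)$ is a subgradient at $\bar L_k$, and in the notation of Section 4.1,
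$$|(Q-M)(i,j)|\le\omega(a,b):=ab+\sqrt{a^2b^2+\theta^2}\le2\xi_k(i,j).$$
If $a^2+b^2\le1$, then $\omega(a,b)\le\frac{1+\sqrt5}{2}\xi_k(i,j)$. Also, $\omega(a,b)<2$ unless $a=b=1$.

*Proof.* The matrix $Q$ is a subgradient because $\|P_{T_k^\perp}(M)\|\le1$. We have $Q-M=U_kV_k^*-P_{T_k}(M)$ and $|(U_kV_k^*)(i,j)|\le ab$. Furthermore,
$$|P_{T_k}(M)(i,j)|\le\|P_{T_k}(e_ie_j^\top)\|_*\le\left\|\begin{pmatrix}ab&ab'\\a'b&0\end{pmatrix}\right\|_*=\sqrt{a^2b^2+\theta^2}.$$
This proves the first inequality.

If $a^2+b^2\le1$, then $b'\ge a$ and $a'\ge b$. So $\xi_k(i,j)=\theta\ge2ab$, and $\omega\le\frac{1+\sqrt5}2\theta$.

For all $a,b\in[0,1]$, the Cauchy–Schwarz inequality gives
$$\theta^2\le(a^2+b^2)(2-a^2-b^2)\le2(2-a^2-b^2)\le4(1-ab).$$
The middle inequality is strict unless $a=b=1$. Hence $a^2b^2+\theta^2\le(2-ab)^2$, that is, $\omega\le2$, with equality only at $a=b=1$. This covers the case $a^2+b^2>1$, where $\xi_k(i,j)=1$. ∎

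The second approximation also modifies the component in $T_k^\perp$.

**Lemma 5.** Let $\|M\|\le1$ and $0<\rho\le1/2$, and write $U=U_k$, $V=V_k$. There is a subgradient $Q$ at $\bar L_k$ such that, for all vectors $x,y$,

$$|x^*(Q-M)y|^2\le\frac{1+\rho}{\rho}\big(\|U^*x\|^2+\rho\|V^*M^*x\|^2\big)\big(\|V^*y\|^2+\rho\|U^*My\|^2\big). \tag{7}$$

*Proof.* If $\bar L_k=0$, take $Q=M$. Otherwise let $A=U^*MV$, with full SVD $A=O_1\Sigma O_2^*$. Note that $\|\Sigma\|\le1$. Set
$$\eta=\sqrt{\rho(1+\rho)},\qquad\Lambda=\eta^2\Sigma(I+\eta\Sigma)^{-1},\qquad Y=O_2\Lambda O_1^*,\qquad Z=-\rho I-Y.$$
Since $\eta>\rho$, we have $\|Y\|\le\eta^2/(1+\eta)<\rho$. Thus $\|Z\|<1$, and $I-AZ$ is invertible.

*Construction.* Given $y$, define the following vectors, each linear in $y$:
$$v=V^*y,\qquad q=U^*My,\qquad z=(I-AZ)^{-1}(Av-q),\qquad w=v+Zz.$$
They satisfy $z=Aw-q$, so $U^*M(y-Vw)=-z$. Define the matrix $G$ by
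$$Gy=(I-UU^*)M(y-Vw)=M(y-Vw)+Uz.$$
Clearly $U^*G=0$. If $y\in\operatorname{range}V$, then $q=Av$, so $z=0$, $w=v$ and $Gy=0$. Thus $GV=0$. For every $y$,
$$\|Gy\|^2=\|M(y-Vw)\|^2-\|z\|^2\le\|y-Vv\|^2+\|Zz\|^2-\|z\|^2\le\|y\|^2.$$
Therefore $Q=UV^*+G$ is a subgradient, and

$$(Q-M)y=U(v+z)-MVw. \tag{8}$$

*Estimate.* We claim that

$$\Delta:=(1+\rho)\big(\|v\|^2+\rho\|q\|^2\big)-\rho\|v+z\|^2-\|w\|^2\ge0. \tag{9}$$

Expanding the squares shows that
$$(1+\rho)\|v\|^2-\rho\|v+z\|^2=\|v-\rho z\|^2-\eta^2\|z\|^2.$$
Also $v-\rho z=w+Yz$ and $q=Aw-z$. Hence
$$\begin{aligned}\Delta&=\|w+Yz\|^2-\|w\|^2+\eta^2\|Aw-z\|^2-\eta^2\|z\|^2\\&=\|Yz\|^2+\eta^2\|Aw\|^2+2\operatorname{Re}\,w^*(Y-\eta^2A^*)z\\&=\|\Lambda O_1^*z-\eta\Sigma O_2^*w\|^2.\end{aligned}$$
The last equality uses $\Lambda-\eta^2\Sigma=-\eta\Sigma\Lambda$. This proves (9).

By (8) and the Cauchy–Schwarz inequality,
$$|x^*(Q-M)y|^2\le\big(\|U^*x\|^2+\rho\|V^*M^*x\|^2\big)\big(\|v+z\|^2+\rho^{-1}\|w\|^2\big).$$
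Bounding the second factor by (9) gives (7). ∎

*Proof of Theorem 1.* We use only three facts about $\mu,d_1,d_2$: that $\|D\|\le\mu$, that $d_1$ and $d_2$ bound the row and column sums of $D$, and that $\mu^2\le d_1d_2$. This will also prove the last assertion of the theorem.

Let $K$ attain the minimum in (4). Write $\nu_1=\nu_1(K)$, $\nu_2=\nu_2(K)$, $s=d_2\nu_1$ and $t=d_1\nu_2$. Fix $\rho\in(0,1/2]$ such that
$$\lambda:=\mu\xi_K+\Psi_\rho(s,t)<\tfrac14.$$
We verify the two conditions of Lemma 3.

*Condition (i).* The number $|(U_kV_k^*)(i,j)|$ is at most $\xi_k(i,j)$, and also at most $a_k(i)b_k(j)$. Use the first bound on $K$ and the second outside $K$. By Cauchy–Schwarz and Lemma 2,
$$\frac\mu{N_3}\sum_k|(U_kV_k^*)(i,j)|\le\mu\xi_K+\mu\sqrt{\nu_1\nu_2}\le\mu\xi_K+\sqrt{st}\le\lambda.$$

*Condition (ii).* Let $|\mathcal M|\le\mathcal W/\mu$. By Lemma 1(c), $|\bar M_k|\le D/\mu$ and $\|\bar M_k\|\le1$. For $k\in K$, take $Q_k$ from Lemma 4. Then

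$$\frac\mu{N_3}\sum_{k\in K}|(Q_k-\bar M_k)(i,j)|\le2\mu\xi_K. \tag{10}$$

For $k\notin K$, take $Q_k$ from Lemma 5 with parameter $\rho'=\rho\mu^2/(d_1d_2)\le\rho$. By the triangle and Cauchy–Schwarz inequalities,
$$\|V_k^*\bar M_k^*e_i\|^2\le\Big(\frac1\mu\sum_{j'}D(i,j')b_k(j')\Big)^2\le\frac{d_1}{\mu^2}\sum_{j'}D(i,j')b_k(j')^2.$$
Summing over $k\notin K$, and arguing in the same way for columns, we obtain
$$\frac1{N_3}\sum_{k\notin K}\|V_k^*\bar M_k^*e_i\|^2\le\frac{d_1^2\nu_2}{\mu^2},\qquad\frac1{N_3}\sum_{k\notin K}\|U_k^*\bar M_ke_j\|^2\le\frac{d_2^2\nu_1}{\mu^2}.$$
Apply (7) with $x=e_i$ and $y=e_j$, followed by Cauchy–Schwarz in $k$:

$$\begin{aligned}\Big(\frac\mu{N_3}\sum_{k\notin K}|(Q_k-\bar M_k)(i,j)|\Big)^2&\le\mu^2\,\frac{1+\rho'}{\rho'}\Big(\nu_1+\rho\frac{d_1}{d_2}\nu_2\Big)\Big(\nu_2+\rho\frac{d_2}{d_1}\nu_1\Big)\\&=\frac{1+\rho'}{\rho}(s+\rho t)(t+\rho s)\ \le\ 4\Psi_\rho(s,t)^2.\end{aligned} \tag{11}$$

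Together, (10) and (11) give (ii).

Lemma 3 now yields (5) with $\lambda$ in place of $\kappa$. Letting $\Psi_\rho(s,t)$ approach its infimum proves (5). Its coefficient is positive on the stated range of $\gamma$, which gives uniqueness. Finally, $\kappa<1/4$ implies $\kappa/(1-2\kappa)<1/2<1-2\kappa$, so $\gamma=1/(2\mu)$ is admissible. ∎

### 4.3 Proofs of Theorems 2 and 3

Write $N=N_3$, and let $\hat h$ denote the discrete Fourier transform of $h\in\mathbb R^{\mathbb Z_N}$. The next lemma places a one-dimensional example inside a tensor whose Fourier slices all have the same rank.

**Lemma 6.** Let $\emptyset\ne S\subseteq\operatorname{supp}h$, let $J=-J\subseteq\operatorname{supp}\hat h$, and let $\varepsilon>0$. There are tensors $\mathcal L_0,\mathcal E_0$ and $\mathcal H\ne0$ such that every Fourier slice of $\mathcal L_0$ has rank one, $\mu(\mathcal E_0)=|S|$, $\xi(\mathcal L_0)\le|J|/N+\varepsilon$, and, for $\Gamma=\emptyset$ and every $\gamma$,

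$$F(\mathcal L_0+\mathcal H)-F(\mathcal L_0)=\frac1N\Big(\sum_{J^c}|\hat h|-\sum_J|\hat h|\Big)+\gamma\Big(\sum_{S^c}|h|-\sum_S|h|\Big). \tag{12}$$

*Proof.* Let $N_1=N_2=n+1$ with $2/\sqrt n\le\varepsilon$, and let $f=(0,1,\dots,1)^\top/\sqrt n$. Set
$$\bar L_k=-\hat h(k)\,e_1e_1^\top\quad(k\in J),\qquad\bar L_k=ff^\top\quad(k\notin J).$$
These slices define a real tensor $\mathcal L_0$. Let $\mathcal H$ and $\mathcal E_0$ vanish outside the tube $(1,1,:)$, where they equal $h$ and $h\mathbf 1_S$ respectively.

By Lemma 1, $\mu(\mathcal E_0)=|S|$. The same lemma gives $\xi_k(i,j)\le1$ on $J$ and $\xi_k(i,j)\le2/\sqrt n$ outside $J$, which proves the bound on $\xi$. The slices of $\mathcal L_0+\mathcal H$ vanish on $J$ and have nuclear norm $1+|\hat h(k)|$ outside $J$. The only possibly nonzero tube of $\mathcal E_0-\mathcal H$ is $-h\mathbf 1_{S^c}$. This gives (12). ∎

*Proof of Theorem 2.* (a) All tensors in this part vanish outside the tube $(1,1,:)$, and we identify them with that tube. Partition the even elements of $\mathbb Z_N$ into sets $S_0,S_1,\Gamma$ with $|S_0|=|S_1|=m$. Put
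$$\mathcal L_0(\ell)=\tfrac12,\qquad\mathcal E_0=-\mathbf 1_{S_0},\qquad\mathcal L_1(\ell)=-\tfrac12(-1)^\ell,\qquad\mathcal E_1=\mathbf 1_{S_1}.$$
The difference $\mathcal L_0-\mathcal L_1$ is the indicator of the even elements. So the two sums differ by $\mathbf 1_\Gamma$, which is not observed.

Each low-rank tensor has a single nonzero Fourier slice, a multiple of $e_1e_1^\top$. Hence $\xi=\mathrm{inc}^2=1/N$. For each pair, the only nonzero entry of $D$ is $m+\frac12(N/2-2m)=N/4$.

(b) Choose $x'=p/N<x$, with $p$ odd, so close to $x$ that $\tau<x'/(1-2x')$ or $\tau>1-2x'$.

In the first case, apply Lemma 6 with $h\equiv1$, $J=\{0\}$ and $|S|=p$. At $\gamma=\tau/p$, the value of (12) is $-1+\tau(1-2x')/x'<0$.

In the second case, take $h=\mathbf 1_{\{0\}}$, $S=\{0\}$ and $J=\{k:|k|\le(p-1)/2\}$. At $\gamma=\tau$, the value of (12) is $1-2x'-\tau<0$.

In both cases $\xi\mu\le x'+p\varepsilon\le x$ for small $\varepsilon$. ∎

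*Proof of Theorem 3.* Corollary 1 gives $c(N)\ge1/4$.

*Even $N$.* Let $h$ be the indicator of the even elements, so that $\hat h=\frac N2\mathbf 1_{\{0,N/2\}}$. Take $J=\{0\}$ and $|S|=\lceil N/4\rceil$ in Lemma 6. The first bracket in (12) is zero and the second is nonpositive. Unique recovery therefore fails for every $\gamma$. Letting $\varepsilon\to0$ gives $c(N)\le\lceil N/4\rceil/N$. In particular, $c(N)=1/4$ when $4$ divides $N$.

*Large $N$.* Let $h(\ell)=\sum_{m\in\mathbb Z}e^{-\pi(\ell+mN)^2/N}$. Poisson summation gives $\hat h=\sqrt N\,h$. Take $S=J=\{\ell:|\ell|\le0.27\sqrt N\}$. By Riemann sums, the fraction of the mass of $h$ on this set tends to
$$\int_{-0.27}^{0.27}e^{-\pi u^2}\,du>0.501.$$
The numerical bound follows from $e^{-v}\ge1-v+v^2/2-v^3/6$. So both brackets in (12) are negative for large $N$. Since $|S||J|/N\to0.2916$, we get $c(N)<0.3$ for all large $N$.

*Equality forces $4\mid N$.* Fix $N$ with $c(N)=1/4$. Take a sequence of pairs, of any sizes $N_1\times N_2\times N$, for which unique recovery fails at every $\gamma$ and $\xi\mu\to1/4$. We suppress the sequence index.

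For each pair, recovery fails at $\gamma=1/(2\mu)$. By Lemma 3, the subgradients $Q_k$ of Lemma 4 cannot satisfy condition (ii) for any $\lambda<1/4$. The set $\{|\mathcal M|\le\mathcal W/\mu\}$ is compact. Hence it contains some $\mathcal M$, and there are indices $i,j$, for which the numbers $R_k=|(Q_k-\bar M_k)(i,j)|$ satisfy $\sum_k\mu R_k\ge N/2$.

Abbreviate $\xi_k=\xi_k(i,j)$, $a_k=a_k(i)$ and $b_k=b_k(j)$. Lemmas 4 and 1(b) give $R_k\le2\xi_k$ and
$$\frac N2\le\sum_k\mu R_k\le2\sum_k\mu\xi_k\le2N\xi\mu\longrightarrow\frac N2.$$
After passing to a subsequence, it follows that $\mu\xi_k\to\lambda_k$ and $\mu R_k\to2\lambda_k$ for every $k$, where $\sum_k\lambda_k=N/4$.

Let $J=\{k:\lambda_k>0\}$, which is nonempty. For $k\in J$ we have $R_k/\xi_k\to2$. Because $(1+\sqrt5)/2<2$, Lemma 4 shows that eventually $a_k^2+b_k^2>1$, and hence $\xi_k=1$. Thus $\mu\to\lambda_k$ for every $k\in J$, which forces
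$$\mu\longrightarrow\frac{N}{4|J|}.$$

Fix $k\in J$. We have $R_k\to2$, so $\omega(a_k,b_k)\to2$. The function $\omega$ is continuous on $[0,1]^2$ and equals $2$ only at $(1,1)$. Therefore $a_k,b_k\to1$. From $Q_k-\bar M_k=U_kV_k^*-\bar M_k+P_{T_k^\perp}(\bar M_k)$ we get
$$R_k\le1+\frac{D(i,j)}{\mu}+\sqrt{1-a_k^2}\,\sqrt{1-b_k^2}.$$
Since $D(i,j)\le\mu$, this implies $D(i,j)/\mu\to1$. Thus $D(i,j)\to N/(4|J|)$. There are no erasures here, so every $D(i,j)$ is an integer. The limit is then an integer, and $4$ divides $N$. ∎

## 5. Conclusion

The deterministic recovery theorem of [1] holds with $1/4$ in place of $1/6$. This constant and the accompanying range of weights are optimal, and at $\xi\mu=1/4$ two decompositions with equal parameters can produce the same data. Choosing the subgradient separately at each frequency gives the weaker hypothesis $\kappa<1/4$, which covers missing entries and tensors far outside the earlier deterministic conditions.

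Two constants are not determined here. When $4$ does not divide $N_3$, we proved $c(N_3)>1/4$ but did not compute its value. The best constant in Corollary 2 lies between $1/(3\sqrt3)$ and the bound $1/4$ given by Theorem 2(a), and we do not claim that the lower value is optimal.

## References

[1] B. Shen, Y. Zhang, Z. Kong. Robust tensor principal component analysis: Exact recovery via deterministic model. arXiv:2008.02211, 2020.

[2] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21(2), 2011.

[3] E. J. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM* 58(3), 2011.

[4] M. E. Kilmer, C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.* 435(3), 2011.

[5] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Trans. Pattern Anal. Mach. Intell.* 42(4), 2020.

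[6] D. Hsu, S. M. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory* 57(11), 2011. Numbering as in arXiv:1011.1518.

[7] Y. Chen, A. Jalali, S. Sanghavi, C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inform. Theory* 59(7), 2013. Numbering as in arXiv:1104.0354.

[8] H. Shu, J. Li, Y. Jin, H. Wang. Guaranteed multidimensional time series prediction via deterministic tensor completion theory. arXiv:2501.15388, 2025.

[9] H. Qiu, Y. Wang, S. Tang, D. Meng, Q. Yao. Fast and provable nonconvex tensor RPCA. *Proc. ICML*, PMLR 162, 2022.

[10] L. Feng, C. Zhu, Y. Liu, S. Ravishankar, L. Huang. Learnable scaled gradient descent for guaranteed robust tensor PCA. arXiv:2501.04565, 2025.

[11] D. L. Donoho, P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49(3), 1989.

[12] M. Elad, A. M. Bruckstein. A generalized uncertainty principle and sparse representation in pairs of bases. *IEEE Trans. Inform. Theory* 48(9), 2002.

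[13] C. Studer, P. Kuppinger, G. Pope, H. Bölcskei. Recovery of sparsely corrupted signals. *IEEE Trans. Inform. Theory* 58(5), 2012.

[14] R. M. Redheffer. On a certain linear fractional transformation. *J. Math. and Phys.* 39, 1960.

[15] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.* 170, 1992.
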